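# Sharp Rate-Distortion Bounds for Explaining Monotone Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

A set of features explains a decision in the rate-distortion sense if the decision is likely to survive when all other features are resampled. We determine how large such explanations have to be for monotone two-class classifiers, on inputs drawn from the resampling distribution.

Suppose that $d$ binary features satisfy the FKG lattice condition and have conditional marginals bounded away from $0$ and $1$. Then a fraction $\rho+o(1)$ of them achieves mean distortion $d^{-\Omega(\rho)}$, and $O(d/\log d)$ features explain most decisions. For uniform bits and any fixed additive error, $e^{O(1/\eta)}\sqrt d$ greedily chosen features do as well as a random fraction $1-\eta$ of all features. Thus $O(\sqrt d)$ features suffice if the monotone classifier is noise stable, a conclusion we also prove for Gaussian inputs. For uniform bits, networks with one hidden layer show that both bounds are sharp up to constants in the exponents.

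Finally, for noise-stable monotone classifiers on uniform bits, all stationary points of a multilinear relaxation with a suitable $\ell_1$ penalty have small distortion on most inputs.

## 1 Introduction

Relevance maps rest on the expectation that a few input features account for a decision. Macdonald, Wäldchen, Hauch and Kutyniok [1] made this precise through a rate-distortion function: the least number of features that must be fixed for the prediction to withstand resampling of the rest. They proved that this number is NP-hard to approximate within $d^{1-\alpha}$ for any $\alpha>0$, see also [2]. Yet their descent heuristic found sparse explanations in experiments. This leaves two questions. When must explanations with far fewer than $d$ features exist, and when does local optimisation find them?

Later work has concentrated on complexity. Hardness persists for decision trees [3, 4], while linear models admit an efficient relaxed solution [5]. Greedy selection is a standard heuristic [6], with guarantees that depend on a curvature parameter [7]. Global explanations, which use one set for all inputs, are more tractable [8, 9]. The closest general size guarantee is that of Blanc, Lange and Tan [10]. On uniform bits they find explanations whose size is polynomial in the average certificate complexity. For monotone classifiers one can also compute exact certificates efficiently [11, 12]. However, certificates already contain half of the features for the majority function. To our knowledge, no sublinear bound was known for monotone classifiers in general.

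We answer both questions for monotone classifiers on random inputs. This class contains all thresholded ReLU networks with non-negative weights, whatever their depth and width. Section 2 fixes the setting. In Section 3 we prove a square-root law for greedy selection on uniform bits, a $d/\log d$ law for positively dependent bits with bounded conditional marginals, and matching lower bounds. Section 4 treats continuous masks, Gaussian inputs and stationary points. Section 5 examines the hypotheses.

The order $d/\log d$ is familiar from the theorem of Kahn, Kalai and Linial on coalitions that control a vote [13], and from its extensions to dependent voters [14, 15]. A coalition may choose its votes. An explanation can only disclose the values that the input actually has, and the influential features may have the wrong ones. Our main device for this difficulty is to average over those features and apply a noise-sensitivity inequality of Benjamini–Kalai–Schramm type [16] to the function that remains.

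**Notation.** We write $[d]=\{1,\dots,d\}$, $x_S$ for the restriction of $x$ to $S$, and $|x|$ for the number of ones in a binary vector. The symbols $\vee$ and $\wedge$ denote the component-wise maximum and minimum. *Monotone* and *increasing* both mean non-decreasing in every coordinate. The operator $\mathbb E_i$ averages over coordinate $i$. On the cube we set $\nabla_i g=\frac12(g|_{x_i=1}-g|_{x_i=0})$.

## 2 Rate-distortion viewpoint

Let $\Phi$ be a monotone classifier with values in $\{0,1\}$, and let $\nu$ be a distribution on its domain. The distortion of $S\subseteq[d]$ at $x$ and the rate-distortion function are
$$
D_x(S)=\mathbb P_{y\sim\nu}\big(\Phi(y)\ne\Phi(x)\mid y_S=x_S\big),\qquad R_x(\varepsilon)=\min\{|S|:D_x(S)\le\varepsilon\}.
$$
For product distributions, $D_x$ is twice the distortion used in [1], and $S$ is $\delta$-relevant exactly when $D_x(S)\le1-\delta$. Dependent features are resampled conditionally. Unless stated otherwise, $x\sim\nu$.

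**Distributions.** For $\alpha\in(0,\frac12]$, we call a strictly positive distribution $\nu$ on $\{0,1\}^d$ *$\alpha$-regular* if
$$
\nu(u\vee v)\,\nu(u\wedge v)\ge\nu(u)\,\nu(v)\quad\text{and}\quad \alpha\le\nu\big(y_i=1\mid y_{[d]\setminus\{i\}}\big)\le1-\alpha
$$
always hold. The first requirement is the FKG lattice condition. The uniform distribution is $\frac12$-regular. Ferromagnetic Ising models with bounded degrees, couplings and fields are regular at every fixed positive temperature, with $\alpha$ independent of $d$.

We use three standard facts about strictly positive distributions satisfying the lattice condition [17, Chapter 2].

- **(F1)** The condition survives fixing coordinates and reweighting by a positive function of one coordinate.
- **(F2)** Increasing functions have non-negative covariance.
- **(F3)** If $g$ is increasing, then $\mathbb E[g\mid y_S=u]$ is increasing in $u$.

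**Noise.** For uniform bits, $x^\eta$ arises from $x$ by resampling each coordinate independently with probability $\eta$. For standard Gaussian $x$, it is a jointly Gaussian copy with coordinate-wise correlation $1-\eta$. Put
$$
T_{1-\eta}g(x)=\mathbb E[g(x^\eta)\mid x],\qquad \mathrm{NS}_\eta(\Phi)=\mathbb P\big(\Phi(x)\ne\Phi(x^\eta)\big).
$$
On the cube, $\mathrm{NS}_\eta(\Phi)$ is the mean distortion of a random set of density $1-\eta$. A family of classifiers is *noise stable* if $\mathrm{NS}_\eta\to0$ uniformly as $\eta\to0$.

The operator $T_r$ multiplies Fourier or Hermite components of degree $j$ by $r^j$. It is hypercontractive [18]:
$$
\|T_rg\|_{p'}\le\|g\|_p\qquad\text{if }1<p\le p'\text{ and }r^2\le\frac{p-1}{p'-1}. \tag{1}
$$

**Greedy selection.** A binary feature $i$ is *supporting* if $x_i=\Phi(x)$. Start from a set $S_0$ of supporting features. Obtain $S_{j+1}$ from $S_j$ by adding the supporting feature that gives the least distortion, with ties broken by index. If none is left, put $S_{j+1}=S_j$. By (F1) and (F2), the distortion never increases along this sequence.

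Reflecting all coordinates and exchanging the labels preserves our assumptions. In each upper bound it therefore suffices to estimate the contribution of the class $\Phi(x)=1$.

## 3 Rate analysis

### 3.1 Upper and lower bounds

Our first theorem compares greedy selection with random sets and with decision trees. Let a tree $\mathcal T$ read the features $Q(x)$ on input $x$. Denote by $D^\eta(\mathcal T)$ the mean distortion of the set that retains each element of $Q(x)$ independently with probability $1-\eta$.

**Theorem 1.** *Let $\nu$ be uniform on $\{0,1\}^d$, let $\Phi$ be monotone, and let $S_0=\emptyset$. The following hold for all $k\ge1$ and $\eta\in(0,\frac12]$.*

*(i) We have*
$$
\mathbb E\,D_x(S_k)\le \mathrm{NS}_\eta(\Phi)+2\left(\frac d{k^2}\right)^{\eta/5}.
$$

*(ii) For every decision tree $\mathcal T$ of average depth $q$,*
$$
\mathbb E\,D_x(S_k)\le D^\eta(\mathcal T)+\frac2{\sqrt\eta}\left(\frac q{k^2}\right)^{\eta/18}.
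$$

By (i), $k\ge(2/\varepsilon)^{5/(2\eta)}\sqrt d$ features come within $\varepsilon$ of a random set of density $1-\eta$. The greedy ordering does not depend on $k$, $\eta$ or $\mathcal T$, so one relevance ordering satisfies all these bounds.

For a tree with labelled leaves we have $D^\eta(\mathcal T)\le2\,\mathbb P(\mathcal T\ne\Phi)+\mathrm{NS}_\eta(\Phi)$. To see this, first resample within the leaf and then apply the noise. A noise-stable monotone classifier that is close to a tree of depth $q$ therefore has explanations of size $O(\sqrt q)$ on most inputs. The corresponding bound in [10], which needs neither monotonicity nor stability, is cubic in $q$.

The next theorem requires neither stability nor independence.

**Theorem 2.** *Let $\nu$ be $\alpha$-regular, let $\Phi$ be monotone, and let $d\ge2$ and $\rho\in(0,1)$. Put each supporting feature into $S_0$ independently with probability $\rho$, and perform $k=\lceil d^{3/4}/\alpha\rceil$ greedy steps. Then*
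$$
\mathbb E|S_k|\le\rho d+k\qquad\text{and}\qquad \mathbb E\,D_x(S_k)\le2\,d^{-\alpha\rho/20}.
$$
*Consequently, for $\varepsilon,\beta\in(0,\frac12]$, with probability at least $1-\beta$,*
$$
R_x(\varepsilon)=O\!\left(\frac{\log(1/(\varepsilon\beta))}{\alpha}\cdot\frac d{\log d}\right).
$$

A single family of networks shows that both theorems are sharp.

**Theorem 3.** *Let $m\ge2$ and $b\ge64\ln m$ be integers, let $d=mb$, and let $\nu$ be uniform. There is a monotone $\Phi$, obtained by thresholding a ReLU network with $m$ hidden neurons and non-negative weights, such that $\mathbb P(\Phi=0)\ge\frac14$ and $\mathrm{NS}_\eta(\Phi)=O(\sqrt{\eta\ln m})$. Moreover,*
$$
D_x(S)\ge\frac1{20}\exp\left(-24\,|S|\sqrt{\frac{\ln m}{md}}\right)
$$
*whenever $\Phi(x)=0$ and $|S|\le\frac12\sqrt{md\ln m}$.*

Two choices of parameters matter.

- Take $b=\lceil64\ln m\rceil$. On a quarter of all inputs, every set of at most $\rho d\le d/17$ features has distortion at least $\frac1{20}d^{-200\rho}$. This matches Theorem 2.
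- Fix $\varepsilon$ and take $m=\lfloor e^{c\varepsilon^2/\eta}\rfloor$, with $\eta$ small and $c$ a small absolute constant. Then $\mathrm{NS}_\eta(\Phi)\le\varepsilon$, but a quarter of all inputs have $R_x(\frac1{40})\ge\frac1{40}\sqrt{md/\ln m}$. The factor $e^{\Theta(1/\eta)}$ from Theorem 1(i) is thus unavoidable.

### 3.2 Two lemmas

The upper bounds are proved in two steps. We first show that greedy selection reaches a state in which all features it has not inspected have small influence. We then show that, unless the distortion is small, this conflicts with monotonicity.

Let $\nu$ be regular and define
$$
H(S)=\nu(\Phi=1\mid y_S=\mathbf 1),\qquad \gamma_i(S)=H(S\cup\{i\})-H(S)\ge0.
$$
Given $x$ of either class and a subset $S_0$ of its ones, run the following *scan*. Start with $S=S_0$ and $Z=\emptyset$. While some $i\notin S\cup Z$ has $\gamma_i(S)>1/k$, take the one with the largest gain, with ties broken by index. Read $x_i$, and put $i$ into $S$ if $x_i=1$ and into $Z$ otherwise. At the end, set $I=[d]\setminus(S\cup Z)$.

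**Lemma 4.** *Every possible outcome $(S,Z)$ of the scan has the following properties.*

*(a) $\gamma_i(S)\le1/k$ for all $i\in I$.*

*(b) Given $S_0$, the outcome occurs exactly when $x_S=\mathbf 1$ and $x_Z=\mathbf 0$.*

*(c) If $\Phi(x)=1$, then $D_x(S_k)\le1-H(S)$.*

*Proof.* Part (a) is the stopping rule. Part (b) holds because the scan is a deterministic decision tree once $S_0$ is given.

For (c), note that $Z$ contains no supporting feature. Each addition to $S$ is therefore the greedy choice. It raises $H$ by more than $1/k$, so there are fewer than $k$ additions. The remaining greedy steps do not increase the distortion. ∎

To an outcome we attach the function
$$
G(u)=\nu(\Phi=1\mid y_S=\mathbf 1,\ y_I=u),\qquad u\in\{0,1\}^I. \tag{2}
$$
It is increasing by (F3). The features in $Z$, which vanish in $x$, are averaged out in $G$.

The second lemma is a version of the quantitative Benjamini–Kalai–Schramm theorem [16, 19, 20]. We include a proof because we need real values and an exceptional set of coordinates. The martingale decomposition goes back to Falik and Samorodnitsky [21], and it is used for this theorem in [22].

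**Lemma 5.** *Let $F$ be a $[0,1]$-valued function of at most countably many independent variables $z_i$, all fair bits or all standard Gaussians. Let $J$ be a finite set of indices, put $F^\circ=F-\mathbb E[F\mid z_J]$, and suppose that*
$$
\sum_{i\notin J}\|F-\mathbb E_iF\|_1^2\le W.
$$
*Then, for $\eta\in(0,\frac12]$,*
$$
\|T_{1-\eta}F^\circ\|_2^2\le\langle F^\circ,T_{1-\eta}F^\circ\rangle\le W^{2\eta/5}.
$$

*Proof.* The first inequality follows from the spectrum of $T_{1-\eta}$. For the second we may assume $W\le1$.

List the indices in $J$ first, and put $\Delta_i=\mathbb E[F-\mathbb E_iF\mid z_{\le i}]$. This is the part of the orthogonal expansion of $F$ whose last variable is $z_i$. Hence $F^\circ=\sum_{i\notin J}\Delta_i$, and the summands lie in orthogonal subspaces preserved by $T_r$. Also $\|\Delta_i\|_1\le\|F-\mathbb E_iF\|_1$. By (1), Hölder and Cauchy–Schwarz,
$$
\langle F^\circ,T_{1/3}F^\circ\rangle\le\sum_{i\notin J}\|\Delta_i\|_{4/3}^2\le\sum_{i\notin J}\|\Delta_i\|_1\|\Delta_i\|_2\le\sqrt W.
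$$
Write $1-\eta=3^{-\theta}$, so that $4\eta/5\le\theta\le1$. Let $w_j$ be the squared norm of the degree-$j$ part of $F^\circ$. Since $\sum_jw_j\le1$, Hölder's inequality gives
$$
\sum_j(1-\eta)^jw_j\le\Big(\sum_j3^{-j}w_j\Big)^\theta\le W^{2\eta/5}.\qquad∎
$$

### 3.3 The square-root law

*Proof of Theorem 1.* In case (i), let $\mathcal T$ read all features, so that $D^\eta(\mathcal T)=\mathrm{NS}_\eta(\Phi)$. In both cases, let $x'$ retain each feature in $Q(x)$ with probability $1-\eta$ and resample all others.

Fix an outcome of the scan and write $H=H(S)$. By Lemma 4, $x_I$ is conditionally uniform, $G$ has mean $H$, and
$$
\|G-\mathbb E_iG\|_1=\mathbb E\nabla_iG=\gamma_i(S)\le1/k.
$$
Substituting $x_S$ and $x_Z$ turns $\mathcal T$ into a tree on $I$. Put $M=T_{1-\eta}G$, and let $\overline M(x)$ be the average of $M$ over the leaf that contains $x_I$. Then $\overline M(x)=\mathbb E[G(x'_I)\mid x]$.

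Given $x$, the coordinates of $x'$ are independent, and those in $Z$ equal one with probability at most $\frac12$. The function $G$ uses ones on $S$ and fair bits on $Z$. Monotonicity therefore gives $\overline M(x)\ge\mathbb E[\Phi(x')\mid x]$. With Lemma 4(c) we obtain
$$
\Phi(x)D_x(S_k)\le\Phi(x)(1-H)\le\mathbb P\big(\Phi(x)=1,\Phi(x')=0\mid x\big)+|\overline M(x)-H|. \tag{3}
$$
After averaging, the first term on the right and its counterpart for class $0$ add up to $D^\eta(\mathcal T)$. It remains to bound the last term.

**Random sets.** Here $\overline M=M$. Lemma 5 with $J=\emptyset$ gives $\|M-H\|_2\le(d/k^2)^{\eta/5}$, which proves (i).

**Decision trees.** Continue to condition on the outcome, and reveal $x_I$ along the tree. When feature $i$ is read at a node $v$, the conditional mean of $M$ changes by $\pm\mathbb E[\nabla_iM\mid v]$. Orthogonality of martingale increments and Jensen's inequality yield
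$$
\mathbb E(\overline M-H)^2\le\sum_{i\in I}\mathbb E\big[\mathbf 1_{\{i\in Q(x)\}}(\nabla_iM)^2\big]. \tag{4}
$$
The function $\nabla_iM=(1-\eta)T_{1-\eta}\nabla_iG$ is non-negative and has mean at most $1/k$. For $a\ge1$, it exceeds $a/k$ with probability at most $1/a$. By Hölder's inequality and (1),
$$
\mathbb E\big[(\nabla_iM)^2\mathbf 1_{\{\nabla_iM>a/k\}}\big]\le a^{-\eta/3}\|\nabla_iM\|_{2+\eta}^2\le a^{-\eta/3}\|T_{\sqrt{1-\eta}}\nabla_iG\|_2^2.
$$
Since $j(1-\eta)^{j-1}\le1/\eta$ and $\operatorname{Var}G\le\frac14$,
$$
\sum_i\|T_{\sqrt{1-\eta}}\nabla_iG\|_2^2=\sum_{U\subseteq I}|U|(1-\eta)^{|U|-1}\widehat G(U)^2\le\frac1{4\eta}.
$$
Put $w=q/k^2$. We may assume $0<w<1$. Splitting (4) at the level $a/k$ and averaging over outcomes gives
$$
\mathbb E(\overline M-H)^2\le a^2w+\frac{a^{-\eta/3}}{4\eta}.
$$
For $a=w^{-1/3}$ this is at most $w^{\eta/9}/\eta$. Inserting its square root into (3) proves (ii). ∎

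### 3.4 Dependent features

We encode the distribution by independent variables, following Graham and Grimmett [14]. The random initial set then creates a gap between the law of the input and the resampling law. This gap takes the place of noise stability.

*Proof of Theorem 2.* Run the scan with $S_0$ drawn from the ones of $x$, whatever the class of $x$. On class $1$ this is the initial set of the theorem.

Fix $S_0$ and an outcome $(S,Z)$. Let $\pi$ be the conditional law of $x_I$, and let $h$ be the conditional probability that $\Phi(x)=1$. Let $\mu$ be the law of $y_I$ under $\nu(\,\cdot\mid y_S=\mathbf 1)$. Then $H=H(S)=\mathbb E_\mu G$, and by Lemma 4(c) we have to bound $h(1-H)$. Set $\eta=\alpha\rho/2$. All feature indices below range over $I$.

**The gap.** Bayes' formula and Lemma 4(b) give
$$
\pi(u)\propto\nu(\mathbf 1_S,\mathbf 0_Z,u)\,(1-\rho)^{|u|}.
$$
Let $p_i(u_{<i})$ and $p_i^\pi(u_{<i})$ be the probabilities of $u_i=1$ given the earlier coordinates, under $\mu$ and $\pi$ respectively. The function $p_i$ is increasing and takes values in $[\alpha,1-\alpha]$.

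Reweight $\nu(\,\cdot\mid y_S=\mathbf 1,y_{<i}=u_{<i})$ by $(1-\rho)^{y_i}$. The result satisfies the lattice condition and gives $y_i=1$ the probability $(1-\rho)p_i/(1-\rho p_i)$. Reweighting further by the decreasing function $\mathbf 1_{\{y_Z=\mathbf 0\}}\prod_{j>i}(1-\rho)^{y_j}$ changes this probability to $p_i^\pi$. By (F2),
$$
p_i^\pi\le\frac{(1-\rho)p_i}{1-\rho p_i}\le p_i-\rho p_i(1-p_i)\le p_i-\eta. \tag{5}
$$

**The encoding.** Let $U_i=\sum_{j\ge1}2^{-j}z_{ij}$ with independent fair bits $z_{ij}$. Define $y=\Psi(U)$ recursively by
$$
y_i=\mathbf 1\{U_i\ge1-p_i(y_{<i})\}.
$$
Then $y\sim\mu$, and $F=G\circ\Psi$ is an increasing function of the bits with mean $H$. We use the following observation twice.

$(*)$ Suppose that two digit sequences share their first $j-1$ digits and have values $v<\theta\le v'$. Then those $j-1$ digits are determined by $\theta$.

As a function of $U_i$ alone, $F$ has a single non-negative jump. Its mean size is $\mathbb Eg_i$, where
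$$
g_i=\mathbb E_\mu[G\mid y_{<i},y_i=1]-\mathbb E_\mu[G\mid y_{<i},y_i=0]\ge0.
$$
Given all $U_l$ with $l\ne i$, flipping $z_{ij}$ crosses the jump with probability at most $2^{1-j}$, by $(*)$. Thus
$$
\|F-\mathbb E_{ij}F\|_1\le2^{-j}\,\mathbb Eg_i.
$$
The law of total covariance, together with (F2) and (F3), gives
$$
\operatorname{Cov}_\mu(G,y_i)=\mathbb E[p_i(1-p_i)g_i]+\operatorname{Cov}_\mu\big(\mathbb E[G\mid y_{<i}],p_i\big)\ge\alpha(1-\alpha)\,\mathbb Eg_i.
$$
The left side equals $\mu(y_i=1)\gamma_i(S)\le(1-\alpha)/k$. Hence $\mathbb Eg_i\le1/(\alpha k)$, and Lemma 5 applies to $F$ with $J=\emptyset$ and
$$
W=d/(\alpha k)^2\le d^{-1/2}.
$$

**Erasing digits.** Erase every digit independently with probability $\eta$, and let $U^-$ arise by setting the erased digits to zero. Fix a threshold $\theta$ and consider the first digit of $U_i$ that changes. Observation $(*)$ gives
$$
\mathbb P(U_i^-<\theta\le U_i)\le\sum_{j\ge1}2^{1-j}\,\frac\eta2=\eta.
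$$
Given its predecessors, coordinate $i$ of $\Psi(U^-)$ thus equals one with probability at least $p_i-\eta$. Since $p_i$ is increasing, (5) lets us couple the coordinates successively so that $\Psi(U^-)\ge x_I$, where $x_I\sim\pi$.

If $\Phi(x)=1$, then $G(x_I)=1$, because $x_Z=\mathbf 0$ and $\Phi$ is monotone. It follows that $\mathbb P(F(U^-)=1)\ge h$.

Let $M$ be the conditional mean of $F$ given the erasure pattern and the surviving digits. Then $M\ge F(U^-)$, so $M=1$ with probability at least $h$. A Fourier component of degree $j$ survives the erasure with probability $(1-\eta)^j$. Therefore
$$
h(1-H)^2\le\mathbb E(M-H)^2=\langle F-H,T_{1-\eta}(F-H)\rangle\le W^{2\eta/5}.
$$
This yields $h(1-H)\le W^{\eta/5}\le d^{-\alpha\rho/20}$. Averaging and adding the two classes proves the distortion bound. The bound on $\mathbb E|S_k|$ is immediate.

For the last claim, take $\rho=20\ln(4/(\varepsilon\beta))/(\alpha\ln d)$. If $\rho\ge1$, the claim is trivial. Otherwise Markov's inequality gives $\mathbb P(D_x(S_k)>\varepsilon)\le\beta/2$. Chernoff's bound gives $\mathbb P(|S_0|>2\rho d)\le e^{-\rho d/3}\le\beta/2$. Hence $R_x(\varepsilon)\le2\rho d+k$ with probability at least $1-\beta$. ∎

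**Running time.** Both procedures can be run in polynomial time, given evaluations of $\Phi$ and conditional samples from $\nu$. Estimate each gain to within $1/(4k)$ from $O(k^2\log(dk/\beta))$ fresh samples.

For the analysis, draw the estimates for all pairs $(S,i)$ in advance, independently of $x$, and replace inaccurate ones by the true values. This changes a run with probability at most $\beta$. Now scan the corrected estimates with threshold $5/(4k)$. Lemma 4 holds with $3/(2k)$ in part (a). The distortion bounds therefore hold with an additional term $\beta$ and with their power terms at most doubled.

### 3.5 The lower bound

*Proof of Theorem 3.* Let $X_n\sim\mathrm{Bin}(n,\frac12)$, and let $t$ be the least integer with $\mathbb P(X_b\ge t)\le1/m$. Divide the features into blocks $B_1,\dots,B_m$ of size $b$. A block *fires* if it contains at least $t$ ones. Put
$$
\Phi(x)=\mathbf 1\Big\{\sum_{j=1}^m\max\{0,|x_{B_j}|-t+1\}>0\Big\}.
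$$
Then $\mathbb P(\Phi=0)\ge(1-1/m)^m\ge\frac14$. Kane proved that every intersection of $m\ge2$ halfspaces has noise sensitivity $O(\sqrt{\eta\ln m})$ [23, Corollary 4]. This applies to $1-\Phi$.

Let $\ell=\sqrt{b\ln m}\ge1$ and $u=\ell/b\le\frac18$. By the minimality of $t$ and Hoeffding's inequality,
$$
\mathbb P(t-1\le X_b\le b/2+\ell)\ge\frac1m-\frac1{m^2}\ge\frac1{2m}. \tag{6}
$$
For integers $0\le j\le b/2+2\ell$ we have
$$
\frac{\mathbb P(X_b=j+1)}{\mathbb P(X_b=j)}=\frac{b-j}{j+1}\ge\frac{1-4u}{1+6u}\ge e^{-12u}.
$$
Consider a block with $r\le\ell$ fixed features. Shifting the range in (6) by $r+1$ shows that it fires with probability at least
$$
\mathbb P(X_{b-r}\ge t)\ge\mathbb P(X_b\ge t+r)\ge\frac{e^{-12u(r+1)}}{2m}\ge\frac{e^{-12ur}}{9m}.
$$
The assumption on $S$ reads $|S|\le m\ell/2$. At least $m/2$ blocks thus have $r\le2|S|/m\le\ell$, and the blocks fire independently. With $v=e^{-24u|S|/m}\le1$ we get
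$$
D_x(S)\ge1-e^{-v/18}\ge v/20.
$$
Since $u/m=\sqrt{\ln m/(md)}$, this is the claim. ∎

## 4 Problem relaxation and stationary points

The heuristic of [1] minimises a relaxed distortion plus an $\ell_1$ penalty and stops at a stationary point. We study such points for the Bernoulli relaxation, which is used for example in [24].

For a mask $s\in[0,1]^d$, let $S$ contain each $i$ independently with probability $s_i$, and put
$$
D_x(s)=\mathbb E_S\,D_x(S),\qquad \mathcal L_x(s)=D_x(s)+\lambda\|s\|_1.
$$
The function $D_x$ is multilinear, and $\|s\|_1=\mathbb E|S|$. In [1] the input is instead blended with noise and the distortion is approximated by assumed density filtering. Our results do not cover that variant.

### 4.1 Masks of bounded Euclidean norm

We first show that good masks exist whose Euclidean norm does not grow with $d$. This also extends the square-root law to Gaussian inputs.

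**Theorem 6.** *Let $\nu$ be uniform on $\{0,1\}^d$ or standard Gaussian on $\mathbb R^d$, and let $\Phi$ be monotone. For $\eta,\varepsilon\in(0,\frac12]$ put*
$$
A=4\varepsilon^{-5/(2\eta)},\qquad N=(A/\varepsilon)^8e^{2A^2}.
$$
*There are masks $s(x)$ with $\|s(x)\|_2^2\le N+4A^2$ and $\|s(x)\|_1\le N+2A\sqrt d$ such that*
$$
\mathbb E\,D_x(s(x))\le2\,\mathrm{NS}_\eta(\Phi)+4\varepsilon.
$$

*Proof.* Let $z,z'$ be independent copies of one coordinate, and put $\chi(v)=\mathbb P(z<v)-\mathbb P(z>v)$. Then $\mathbb E\chi=0$ and $|\chi|\le1$. The law of $z\vee z'$ has density $1+\chi$ with respect to that of $z$. For $t\in[0,1]^d$ define
$$
P(t)=\mathbb E\Big[\Phi(x)\prod_i\big(1+t_i\chi(x_i)\big)\Big].
$$
By monotonicity,
$$
\partial_iP(t)=\tfrac12\,\mathbb E\big|\Phi(y|_{y_i=z})-\Phi(y|_{y_i=z'})\big|, \tag{7}
$$
where the other coordinates $y_j$ are independent with densities $1+t_j\chi$.

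Let $a_i=\partial_iP(0)=\mathbb E[\Phi(x)\chi(x_i)]$. Bessel's inequality gives $\sum_ia_i^2\le1$. The product density has second moment at most $e^{\|t\|_2^2}$, so Cauchy–Schwarz in (7) yields
$$
0\le\partial_iP(t)\le\sqrt{a_i}\,e^{\|t\|_2^2/2}. \tag{8}
$$

**The mask.** Put $J=\{i:a_i>N^{-1/2}\}$, so that $|J|\le N$. Let $t$ maximise $P(t)-\|t\|_2^2/A^2$ over all $t\in[0,\varepsilon^2]^d$ that vanish on $J$. Comparison with $t=0$ gives $\|t\|_2\le A$.

For $i\notin J$, (8) now gives $\partial_iP(t)\le\varepsilon^2/A^2$. The maximum thus cannot have $t_i=\varepsilon^2$. Hence $\partial_iP(t)\le2t_i/A^2$, and
$$
\sum_{i\notin J}\big(\partial_iP(t)\big)^2\le4/A^2. \tag{9}
$$
The mask for class $1$ is $s_i=1$ on $J$ and $s_i=t_i(1+\chi(x_i))$ elsewhere. It satisfies both norm bounds. Apply it to $x$ regardless of its class, and let $y$ be the resampled input. Then $y_J=x_J$. The other coordinates of $y$ have densities $1+t_i\chi$ and are independent of each other and of $x_J$.

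**Conditioning on $J$.** Independently for each $i$, let $r_i$ be a fresh sample with probability $t_i$ and $-\infty$ otherwise. Put $F(x)=\mathbb E_r\Phi(x\vee r)$. Then $F\ge\Phi$ and
$$
K:=\mathbb E[F\mid x_J]=\mathbb P(\Phi(y)=1\mid x_J).
$$
Taking the maximum with $r_i$ can only shrink the difference in (7). Thus $\|F-\mathbb E_iF\|_1\le2\,\partial_iP(t)$.

Write $T=T_{1-\eta}$. By (9) and Lemma 5, $\|T(F-K)\|_2\le(16/A^2)^{\eta/5}=\varepsilon$. As $T$ is self-adjoint,
$$
\langle\Phi,1-K\rangle=\langle\Phi,1-TF\rangle+\langle\Phi,T(F-K)\rangle+\langle T\Phi-\Phi,K\rangle.
$$
The first term is at most $\mathbb P(\Phi(x)=1,\Phi(x^\eta)=0)$, because $F\ge\Phi$. The third is at most $\mathbb P(\Phi(x)=0,\Phi(x^\eta)=1)$. Therefore
$$
\langle\Phi,1-K\rangle\le\mathrm{NS}_\eta(\Phi)+\varepsilon. \tag{10}
$$

**Decoupling.** Draw the retained features outside $J$ in two stages. First put $i$ into a set $V$ with probability $2t_i\le2\varepsilon^2$, independently of $x$. Then retain $i\in V$ with probability $(1+\chi(x_i))/2$. Given $V$, the vector $y$ depends on $x$ only through $x_{J\cup V}$.

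Put $\Phi_V=\mathbb E[\Phi\mid x_{J\cup V}]$. A basis function involving a variable outside $J$ survives in $\Phi_V$ with probability at most $2\varepsilon^2$. Hence $\mathbb E(\Phi_V-\Phi_\emptyset)^2\le2\varepsilon^2\operatorname{Var}\Phi\le\varepsilon^2$, and
$$
\mathbb P\big(\Phi(x)=1,\Phi(y)=0\big)=\mathbb E\big[\Phi_V(1-\Phi(y))\big]\le\langle\Phi,1-K\rangle+\varepsilon.
$$
Combining this with (10) and adding the two classes completes the proof. ∎

For Gaussian inputs, stability follows from a Lipschitz bound and a margin. Let $\Phi=\mathbf 1\{g>0\}$ for a monotone score $g$ with Euclidean Lipschitz constant $\Lambda$. The Hermite expansion gives $\mathbb E(g(x)-g(x^\eta))^2\le2\eta\Lambda^2$. For every $\kappa>0$ it follows that
$$
\mathrm{NS}_\eta(\Phi)\le\mathbb P(|g|<\kappa)+2\eta\Lambda^2/\kappa^2.
$$

### 4.2 Stationary points

A mask is *stationary* if $\mathcal L_x$ has no negative directional derivative there within $[0,1]^d$. The objective is not convex. Nevertheless, every stationary point competes with all masks of bounded Euclidean norm.

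**Theorem 7.** *Let $\nu$ be uniform on $\{0,1\}^d$, let $\Phi$ be monotone, and let $\lambda>0$.*

*(i) For every input $x$, every stationary point $s$ of $\mathcal L_x$ and every mask $s^*$,*
$$
D_x(s)\le D_x(s^*)+e^{2\|s^*\|_2^2}\sqrt{\lambda\|s^*\|_1}.
$$

*(ii) For $\eta,\varepsilon\in(0,\frac12]$ there is $c=c(\eta,\varepsilon)>0$ such that, with $\lambda=c/\sqrt d$,*
$$
\mathbb E\Big[\sup_{s\text{ stationary}}D_x(s)\Big]\le2\,\mathrm{NS}_\eta(\Phi)+5\varepsilon.
$$
*Every stationary point with $\mathcal L_x(s)\le\mathcal L_x(0)$ also satisfies $\|s\|_1\le\sqrt d/c$.*

*Proof.* Assume $\Phi(x)=1$. If $x_i=0$, then $\partial_iD_x\ge0$ everywhere. Stationarity thus forces $s_i=0$. We may also set $s_i^*=0$, since this increases neither the distortion nor the norms of $s^*$.

For uniform $u$, put $\sigma_i=2u_i-1$ and $G(u)=\mathbb E_S\Phi(u\vee\mathbf 1_S)$. Here $S$ is drawn from $s$ and $\mathbf 1_S$ is its indicator vector. Then $G$ is increasing, $G\ge\Phi$, and $\mathbb EG=1-D_x(s)$.

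Let $g_i=\mathbb E[G\sigma_i\mid u_{<i}]\ge0$. The martingale increments of $G$ are $g_i\sigma_i$, so $\sum_i\|g_i\|_2^2\le\frac14$. For $x_i=1$, stationarity gives
$$
\mathbb Eg_i=-(1-s_i)\,\partial_iD_x(s)\le\lambda.
$$
Put $L_i=\prod_{j<i}(1+s_j^*\sigma_j)$. The input resampled under $s^*$ has density $L_{d+1}$. Using $G\ge\Phi$ and telescoping, we find
$$
D_x(s)-D_x(s^*)\le\mathbb E[G(L_{d+1}-1)]=\sum_is_i^*\,\mathbb E[g_iL_i].
$$
Write $B=\|s^*\|_2$. Then $\mathbb EL_i^4\le\prod_j\big(1+6(s_j^*)^2+(s_j^*)^4\big)\le e^{6B^2}$. For every $a>0$ we have $L_i\le a+L_i^2/(4a)$. Two applications of Cauchy–Schwarz give
$$
D_x(s)-D_x(s^*)\le a\lambda\|s^*\|_1+\frac{Be^{3B^2}}{8a}.
$$
The infimum over $a$ equals $(\lambda\|s^*\|_1Be^{3B^2}/2)^{1/2}$. Since $B/2\le e^{B^2}$, this proves (i).

For (ii), take $s^*=s(x)$ from Theorem 6 and put $B_0^2=N+4A^2$. Then $\|s^*\|_2\le B_0$ and $\|s^*\|_1\le B_0\sqrt d$. For $c=\varepsilon^2e^{-4B_0^2}/B_0$, the last term in (i) is at most $\varepsilon$. Finally, $\mathcal L_x(s)\le\mathcal L_x(0)\le1$ implies $\|s\|_1\le1/\lambda$. ∎

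Any descent method that starts at zero and reaches a stationary point therefore obeys the square-root law, though with much larger constants than greedy selection.

## 5 Examples and limitations

Four examples, all for large $d$, show that our hypotheses cannot simply be dropped.

**Monotonicity.** On uniform bits, let $\Phi(x)=1$ exactly when $\big||x|-d/2\big|\le\sqrt d/10$. This intersection of two halfspaces is noise stable, and class $1$ has probability bounded away from zero. With at most $d/2$ features fixed, each value of $|y|$ has probability at most $\sqrt{2/d}$. Hence $R_x(\frac12)>d/2$ throughout class $1$.

**Bounded marginals.** Let $\Phi$ be the disjunction of $d$ independent bits of mean $1/d$. The input $x=\mathbf 0$ has probability at least $\frac14$. Every set of at most $d/2$ features has distortion at least $1-e^{-1/2}$ there.

**Positive dependence.** Let $d$ be odd, let $\Phi$ be the majority function, and let $\nu(y)\propto2^{-||y|-d/2|}$. All conditional marginals lie in $[\frac13,\frac23]$. With at most $d/10$ features fixed, the number of completions with a given $|y|$ grows by a factor of at most $\frac43$ per step away from the centre. The two central values of $|y|$ have comparable probabilities, so both remain bounded away from zero. The same then holds for the distortion.

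**Random inputs.** For the conjunction of all uniform bits, the input $x=\mathbf 1$ has $R_x(\frac14)=d$.

It is known that a selection of features can encode a label [25]. The proof of Theorem 6 shows that this is always possible at rate $O(\sqrt d)$ for symmetric, balanced, noise-stable monotone classifiers.

**Corollary 8.** *In the setting of Theorem 6, let $d\ge N$. Suppose that $\Phi$ is invariant under a transitive group of coordinate permutations and that both classes have probability at least $\frac14$. For each label there are masks with $\|s(x)\|_1\le2A\sqrt d$ under which the resampled input receives that label with probability at least $1-4(\mathrm{NS}_\eta(\Phi)+\varepsilon)$. This probability is averaged over inputs $x$ of both classes.*

*Proof.* By symmetry all $a_i$ are equal, so $a_i\le d^{-1/2}\le N^{-1/2}$. Thus $J=\emptyset$ and $K=\mathbb P(\Phi(y)=1)$. Now (10) gives the claim for label $1$, and reflection gives it for label $0$. ∎

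For such classifiers, low distortion at this rate is by itself little evidence about the class of the input.

## 6 Conclusion

For monotone classifiers on uniformly random binary inputs, the worst-case rate at a fixed small mean distortion is $\Theta(d/\log d)$. The upper bound persists for all $\alpha$-regular distributions with fixed $\alpha$. If the noise sensitivity at level $\eta$ is below a fixed small constant, the worst-case rate on uniform bits drops to $e^{\Theta(1/\eta)}\sqrt d$ for small $\eta$ and large $d$. Greedy selection attains these rates in polynomial time, with a random start in the first case.

These guarantees are optimal over the class of classifiers. They do not approximate the smallest explanation of each individual input, and so they are consistent with the hardness results of [1]. It remains open whether the stationary points of the blended relaxation in [1] satisfy a similar guarantee under suitable smoothness assumptions.
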